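\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\zug}[1]{\langle #1 \rangle}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\realpos}{\mathbb{R}_{\ge 0}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\visits}{\mathit{visits}}
\newcommand{\load}{\mathit{load}}
\newcommand{\rate}{\mathit{rate}}
\newcommand{\cost}{\mathit{cost}}

\title{Nash Equilibria in Timed Network Games by Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Timed network games model selfish users who share resources over continuous time. Each player follows a timed path in a network with clocks, and pays for the time she spends in a vertex at a non-negative rational rate that depends on its current load. The guards on the edges are non-strict comparisons of clocks with integers, and each player is assumed to have a path to her target.

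Avni, Guha, and Kupferman proved that every such game has a pure Nash equilibrium in which all moves occur at integer times, and that best responses can lead to one from every profile with integer times. Their proof relies on a reduction to priced timed automata and on a theorem about optimal runs in these automata. We give a short proof that needs neither. We apply the classical digitization of timed paths, and observe that a player's cost is the average of her costs in the digitized profiles. Rosenthal's potential completes the argument. The same method shows that a finite best-response sequence leads to an equilibrium from every profile, even when its times and the non-negative rates are irrational.
\end{abstract}

\section{Introduction}
\label{intro}
In a \emph{network game} (NG, for short), selfish players choose paths in a graph, and the price of a resource depends on its \emph{load}, that is, on how many players use it. Rosenthal~\cite{Ros73} showed that these games have a pure \emph{Nash equilibrium} (NE, for short), a choice of paths from which no player gains by deviating alone. His argument uses a \emph{potential}, a quantity that drops whenever a player improves her cost. As an NG is finite, the improvements must stop.

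\emph{Timed network games} (TNGs, for short), due to Avni, Guha, and Kupferman~\cite{AGK17,AGK18}, charge the players according to the load at each moment. The network has clocks, as in timed automata~\cite{AD94}, and a player decides both which edges to take and when to take them. The central result of~\cite{AGK18} is that every TNG has an NE that is \emph{integral}, meaning that edges are taken only at integer times, and that a best-response sequence leads to such an NE from every integral profile. The difficulty is that time is dense. A potential still exists, but it may drop forever by ever smaller amounts. One can restrict the players to integer times, but must then show that a profile that is stable in the restricted game also withstands deviations that use real times.

We show this by rounding. Given a threshold $\theta\in[0,1)$, we round a time down if its fractional part is at most $\theta$, and up otherwise. The following example shows the effect on the cost.

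\begin{example}
A single player walks along $s\to v\to w\to u$. The first edge resets a clock $x$, the second requires $x=1$, and there are no other constraints. A time unit costs $10$ in $s$, $1$ in $v$, and $4$ in $w$. If she takes the edges at times $0.3$, $1.3$, and $1.8$, she pays $3+1+2=6$. Her path has three roundings:
\[
\begin{array}{c|ccc}
\theta & [0,0.3) & [0.3,0.8) & [0.8,1)\\ \hline
\text{times} & 1,2,2 & 0,1,2 & 0,1,1\\
\text{cost} & 11 & 5 & 1
\end{array}
\]
All three respect the guard $x=1$. One of them is more expensive than the original path, but their average cost is exactly $0.3\cdot 11+0.5\cdot 5+0.2\cdot 1=6$.\hfill\qed
\end{example}

We first review the earlier proofs and the origins of our tools. For a single clock that is never reset, existence of an NE is obtained in~\cite{AGK17} by a reduction to NGs. For general TNGs, the proof in~\cite{AGK18} encodes the best-response problem in a \emph{priced timed automaton} (PTA, for short). The PTA has an extra clock and a copy of the network for each period between moves of the other players. After matching strategies with runs of the PTA, that proof invokes a theorem of Bouyer, Brihaye, Bruy\`ere, and Raskin~\cite{BBBR07}, by which the optimal price is attained by an integral run when the guards are non-strict. A potential argument then finishes the proof. The work on TNGs also appeared in a journal version~\cite{AGK23}, whose full text we have not consulted; our comparisons refer to~\cite{AGK18}. Goeminne, Markey, and Sankur~\cite{GMS22} prove existence of an NE for adaptive strategies, in a model where time is discrete to begin with and the above difficulty does not arise.

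The rounding we use is the \emph{digitization} of Henzinger, Manna, and Pnueli~\cite{HMP92}, and it is well known that it preserves non-strict guards; see also~\cite{OW03}. Integer time is also known to suffice for quantitative questions about a single automaton, such as linear duration properties~\cite{ZH00} and expected costs~\cite{KNPS06}. Averaging over one shared random threshold is a standard way of proving integrality of polyhedra~\cite{BTV99}. The potential is Rosenthal's, and both its adaptation to TNGs and the plan of descending along integral deviations are taken from~\cite{AGK18}.

Our contribution is to apply digitization directly to the game, so that one identity replaces both the PTA construction and the theorem of~\cite{BBBR07}. Throughout a time slot $[z,z+1)$, the rounded profile places every player where the original profile has her at the instant $z+\theta$. Hence rounding merely samples the rate at which a player pays, whatever the latency functions are, and averaging the samples recovers her cost. Rounding does not move players whose times are already integers. Thus, against such players, every deviation costs an average of the costs of integral deviations.

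Sections~\ref{sec:br} and~\ref{sec:ne} contain the complete proof of the theorem of~\cite{AGK18}, and use no external result. Section~\ref{sec:real}, which is not needed for that proof, extends the convergence statement to arbitrary initial profiles and to non-negative real latencies.

\section{Preliminaries}
\subsection{Timed networks and timed network games}
We use the model of~\cite{AGK18}. Let $\Nat=\{0,1,\ldots\}$ and $[k]=\{1,\ldots,k\}$. A \emph{timed network} consists of finite sets $C$, $V$, and $E$ of clocks, vertices, and edges. An edge $\zug{v,g,R,v'}$ leads from $v$ to $v'$, resets the clocks in $R\subseteq C$, and has a \emph{guard} $g$. A guard is a conjunction of constraints $x\sim m$, where $x\in C$, ${\sim}\in\{\le,=,\ge\}$, and $m\in\Nat$.

A \emph{timed path} from $v_0$ to $v_n$ is a sequence $\pi=\zug{\tau_1,e_1},\ldots,\zug{\tau_n,e_n}$, where $e_j=\zug{v_{j-1},g_j,R_j,v_j}\in E$ is taken at time $\tau_j\in\realpos$. We set $\tau_0=0$. Clocks start at $0$, so just before $e_j$ is taken, the value of a clock $x$ is $\tau_j-\tau_{r(j,x)}$. Here $r(j,x)$ is the largest $r\in[j-1]$ with $x\in R_r$, or $0$ if there is none. The path is \emph{legal} if, for all $j\in[n]$,
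\begin{equation}
\label{eq:legal}
\tau_{j-1}\le\tau_j
\qquad\text{and}\qquad
\tau_j-\tau_{r(j,x)}\sim m\ \text{ for each constraint $x\sim m$ of $g_j$.}
\end{equation}

A TNG $\T=\zug{k,C,V,E,\{\ell_v\}_{v\in V},\zug{s_i,u_i}_{i\in[k]}}$ is played by $k$ players on a timed network. Each vertex $v$ has a \emph{latency function} $\ell_v:[k]\to\Q_{\ge0}$, which need not be monotone. A \emph{strategy} of Player~$i$ is a legal timed path from her source $s_i$ to her target $u_i$. As in~\cite{AGK18}, every player is required to have a strategy. A \emph{profile} $P=\zug{\pi_1,\ldots,\pi_k}$ lists one strategy per player. A strategy or a profile is \emph{integral} if all its times are integers.

Consider a strategy $\pi$ as above and a time $t\ge0$, and let $h=|\{j\in[n]:\tau_j\le t\}|$ be the number of edges taken by time $t$. We define $\visits(\pi,t)=v_h$ if $h<n$. If $h=n$, the player has finished and $\visits(\pi,t)=\bot$. Let $\load_P(v,t)=|\{i:\visits(\pi_i,t)=v\}|$. At time $t$, Player~$i$ pays at the rate $\rate_i(P,t)=\ell_v(\load_P(v,t))$ if $\visits(\pi_i,t)=v\in V$, and at the rate $0$ if she has finished. Her cost is
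\[
\cost_i(P)=\int_0^\infty \rate_i(P,t)\,dt .
\]
The integrand changes only when some player takes an edge, and is eventually $0$. Thus, the integral is the finite sum over periods by which costs are defined in~\cite{AGK18}.

We fix a common denominator $L\geq 1$ of the finitely many numbers $\ell_v(j)$. In an integral profile the rates are constant on each slot $[z,z+1)$, for $z\in\Nat$, so all costs lie in $\frac1L\Nat$.

\subsection{Stability}
We write $P[i\gets\pi]$ for $P$ with the strategy of Player~$i$ changed to $\pi$. A \emph{best response} of Player~$i$ to $P$ is a strategy that minimizes $\cost_i(P[i\gets\pi])$ over all her strategies $\pi$, integral or not. A profile $P$ is an NE if the strategy of every player in $P$ is a best response to $P$. A \emph{best-response sequence} is a sequence of profiles in each step of which one player strictly lowers her cost by switching to a best response. In~\cite{AGK18}, a step is only required to lower the cost, so our sequences qualify under that definition too.

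\section{The Best-Response Problem}
\label{sec:br}
In this section we show that every player has an integral best response to an integral profile. For $\theta\in[0,1)$, let $f_\theta(\tau)=\lceil\tau-\theta\rceil$. We obtain $\pi^\theta$ from a strategy $\pi$ by replacing each time $\tau_j$ by $f_\theta(\tau_j)$, and we let $P^\theta=\zug{\pi_1^\theta,\ldots,\pi_k^\theta}$. Since $f_\theta$ fixes the integers, $\pi^\theta=\pi$ whenever $\pi$ is integral.

\begin{lemma}
\label{lem:round}
Consider a profile $P$. For every $\theta\in[0,1)$, the tuple $P^\theta$ is an integral profile. Furthermore, for every $i\in[k]$,
\[
\cost_i(P)=\int_0^1\cost_i(P^\theta)\,d\theta .
\]
\end{lemma}
\begin{proof}
Let $\pi$ be one of the strategies in $P$. Reading an equality as two inequalities, each condition in~\eqref{eq:legal} has the form $\tau_a\le\tau_b+m$ with $m\in\Z$, where $a$, $b$, and $m$ depend only on the edges of $\pi$. Since $f_\theta$ is non-decreasing and commutes with adding an integer, this condition implies $f_\theta(\tau_a)\le f_\theta(\tau_b)+m$. Also, $f_\theta(\tau_0)=0$. Hence $\pi^\theta$ is legal, and $P^\theta$ is an integral profile.

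Now let $z\in\Nat$ and $t\in[z,z+1)$. For every time $\tau$, we have
\[
f_\theta(\tau)\le t\iff\lceil\tau-\theta\rceil\le z\iff\tau\le z+\theta .
\]
Thus, $\pi^\theta$ takes the same edges by time $t$ as $\pi$ takes by time $z+\theta$, and so $\visits(\pi^\theta,t)=\visits(\pi,z+\theta)$. This holds for all the players, and their positions determine the rates. Hence $\rate_i(P^\theta,t)=\rate_i(P,z+\theta)$, and
\[
\int_0^1\cost_i(P^\theta)\,d\theta
=\int_0^1\sum_{z\in\Nat}\rate_i(P,z+\theta)\,d\theta
=\int_0^\infty\rate_i(P,t)\,dt
=\cost_i(P),
\]
where only finitely many summands are not identically $0$.
\end{proof}

\begin{lemma}
\label{lem:br}
Consider an integral profile $P$. Every player has an integral best response to $P$.
\end{lemma}
\begin{proof}
The costs that Player~$i$ can achieve against $P$ with integral strategies form a non-empty subset of $\frac1L\Nat$. Let $c$ be its least element. For an arbitrary strategy $\pi$ of hers, we have $(P[i\gets\pi])^\theta=P[i\gets\pi^\theta]$, as the other strategies are integral. By Lemma~\ref{lem:round},
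\[
\cost_i(P[i\gets\pi])=\int_0^1\cost_i(P[i\gets\pi^\theta])\,d\theta\ \ge\ c .
\]
So an integral strategy that achieves $c$ is a best response.
\end{proof}

\section{Existence of a Nash Equilibrium}
\label{sec:ne}
It remains to run Rosenthal's argument. The \emph{potential} of a profile $P$ is
\[
\Psi(P)=\int_0^\infty\sum_{v\in V}\ \sum_{j=1}^{\load_P(v,t)}\ell_v(j)\ dt .
\]
Let $P_{-i}$ be $P$ with Player~$i$ removed, and define $\Psi(P_{-i})$ by the same formula. At time $t$, the removal deletes the last term of the inner sum at the vertex she visits, and deletes nothing if she has finished. In both cases the integrand drops by $\rate_i(P,t)$. Therefore,
\begin{equation}
\label{eq:pot}
\Psi(P)=\Psi(P_{-i})+\cost_i(P).
\end{equation}
The first summand does not depend on the strategy of Player~$i$, so a deviation changes $\Psi$ by exactly the change in her cost.

\begin{theorem}
\label{thm:main}
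In every TNG, some integral profile is an NE. Furthermore, from each integral profile $P$, a best-response sequence of integral profiles reaches an NE in at most $L\cdot\Psi(P)$ steps.
\end{theorem}
\begin{proof}
Integral profiles exist, since by Lemma~\ref{lem:round} we can round any profile. Start from an integral profile $P$. As long as the current profile is not an NE, pick a player who can lower her cost and let her switch to an integral best response, which exists by Lemma~\ref{lem:br}. The profile stays integral. Her cost strictly decreases within $\frac1L\Nat$, so by~\eqref{eq:pot} the potential drops by at least $\frac1L$. As $\Psi$ is non-negative, the process stops after at most $L\cdot\Psi(P)$ steps, and it stops only at an NE.
\end{proof}

\begin{remark}
Non-strictness of the guards is used in Lemma~\ref{lem:round}, as $f_\theta$ preserves $\le$ but not $<$. As noted in~\cite{AGK18}, the restriction is necessary. For example, a lone player who pays a positive rate in her source, and leaves it for her target by an edge guarded by $x>0$, has no best response.
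\end{remark}

\section{Arbitrary Initial Profiles}
\label{sec:real}
The convergence statement in Theorem~\ref{thm:main} concerns integral initial profiles. One cannot simply round an arbitrary profile first, since this may raise the cost of a player who moves. Instead, we replace the integers by a grid that contains the times of the initial profile.

\begin{theorem}
\label{thm:real}
Consider a TNG, where we now allow latency functions $\ell_v:[k]\to\realpos$. From every profile $P_0$, a finite best-response sequence leads to an NE. If $P_0$ is integral, the sequence can be chosen to consist of integral profiles.
\end{theorem}
\begin{proof}
Let $F$ consist of $0$ and the fractional parts of the times in $P_0$, and let $d=|F|$. Enumerate the grid $F+\Z$ as $\cdots<b_{-1}<b_0=0<b_1<\cdots$, and let $\delta_z=b_{z+1}-b_z$. Then $b_{z+d}=b_z+1$, so $\delta_z$ takes finitely many values. Call a strategy or a profile \emph{aligned} if all its times are in the grid. The profile $P_0$ is aligned, and if it is integral, then the grid is $\Z$.

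We first adapt Lemma~\ref{lem:round}. For $\theta\in[0,1)$, redefine $f_\theta(\tau)$ to be $b_z$ for the least $z\in\Z$ with $\tau\le b_z+\theta\delta_z$. This map is non-decreasing, commutes with adding an integer, and fixes the grid points, including $0$. As before, it therefore turns every strategy $\pi$ into an aligned strategy $\pi^\theta$, and it leaves aligned strategies unchanged. For $z\in\Nat$ and $t\in[b_z,b_{z+1})$, we have $f_\theta(\tau)\le t$ iff $\tau\le b_z+\theta\delta_z$. Hence $\rate_i(P^\theta,t)=\rate_i(P,b_z+\theta\delta_z)$ for every profile $P$, and
\begin{equation}
\label{eq:grid}
\int_0^1\cost_i(P^\theta)\,d\theta
=\sum_{z\in\Nat}\int_0^1\delta_z\cdot\rate_i(P,b_z+\theta\delta_z)\,d\theta
=\cost_i(P).
\end{equation}

Next, we replace $\frac1L\Nat$ by the set $M$ of all finite sums, with repetitions, of the numbers $\delta_z\cdot\ell_v(j)$. The costs and the potential of an aligned profile lie in $M$. Since $M$ is generated by finitely many non-negative numbers, it has only finitely many elements below any bound. So every non-empty subset of $M$ has a least element.

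In particular, against an aligned profile, each player has a cheapest aligned strategy. By~\eqref{eq:grid}, exactly as in Lemma~\ref{lem:br}, it is a best response. Starting from $P_0$, let players who can lower their cost switch, one at a time, to aligned best responses. By~\eqref{eq:pot}, whose proof does not use rationality, the potential strictly decreases within $M$. So the sequence is finite, and it ends in an NE.
\end{proof}

\section{Discussion and Future Work}
Our proof needs little from the model. The legal timings of a sequence of edges are given by non-strict difference constraints with integer bounds, and the rate a player pays depends only on the current positions of the players. These two facts give Lemma~\ref{lem:round}. The specific form of the rates matters only for the potential. The lemma also shows that the social optimum, the least total cost of a profile, is attained by an integral profile: sum the identity over the players and argue as in Lemma~\ref{lem:br}. In~\cite{AGK18}, this is obtained from a second PTA construction.

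The reductions to PTAs in~\cite{AGK18} also yield complexity results, which we have not addressed. A question that our argument leaves open concerns arbitrary choices among best responses. Theorem~\ref{thm:real} has the players choose best responses on a fixed grid, and it would be interesting to know whether every best-response sequence, in our sense of exact best responses, is finite.

\end{document}
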